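# The Threshold for Perfect Assignments in the Yackel–Meyer Database Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the database problem of Yackel and Meyer, the cells of an $M\times N$ grid are divided evenly among $P$ processors so as to minimize the number of distinct processors per row and column. A processor holding $A$ cells must appear in at least $\lceil 2\sqrt A\,\rceil$ rows and columns. For equal loads we determine, up to an absolute constant factor, the grid size beyond which all processors can always meet this bound simultaneously. If $A$ is not a square and $\Delta=\lceil2\sqrt A\,\rceil^2-4A$, the bound is attained whenever $A$ divides $MN$ and $M,N\ge CA/\sqrt\Delta$. The order $A/\sqrt\Delta$ is best possible for every such $A$. For the $N\times N$ grid with loads differing by at most one, we locate a transition at $P\asymp N^{2/3}$. The bound is attained for almost no $P$ in the range $1\ll P\ll N^{2/3}$, and for almost all $P$ in the range $N^{2/3}\ll P\ll N^2$.

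## 1 Introduction

A parallel database may store a relation as a rectangular grid of fragments, with each fragment held by one processor. A query reads one *slice* of the grid, that is, one row or column, and incurs an overhead for each processor that it involves. The total overhead is thus the sum, over the processors, of the number of slices in which each appears. Yackel and Meyer [13, §7] call this number the processor's *D-perimeter*. A processor with $A$ cells has D-perimeter at least $\lceil2\sqrt A\,\rceil$.

In figure 1, seven processors hold five cells each and appear in five slices each, so the assignment is optimal. The cells of a processor need not be adjacent.

```
1 4 4 5 5 6 6
1 1 2 5 5 6 6
1 1 2 2 3 6 7
3 4 2 2 3 7 7
3 4 4 5 3 7 7
```

Figure 1: An assignment that attains the lower bound

The bound is known to be attained for special classes of instances [3, 13, 14]. In particular, theorem 11 of [13] attains it on the $N\times N$ grid with exactly $N$ processors by tiling a torus diagonally. Stripe decompositions [1, 5, 7] apply to broad classes of grids, but in general they guarantee only a small relative error.

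The problem is also one of decomposing the edges of the complete bipartite graph $K_{M,N}$. Ushio [12] and Hoffman and Liatti [6] characterized its decompositions into copies of $K_{a,b}$, which settles the loads $k^2$ and $k(k+1)$. For a fixed bipartite graph, a theorem of Wilson type [2] gives decompositions of every sufficiently large $K_{M,N}$ that satisfies the divisibility conditions. One therefore expects the bound to be attained on very large grids, but that theorem does not determine how large they must be.

This paper determines the required size for every non-square load. It is of order
$$\frac{A}{\sqrt{\Delta}},\qquad\text{where }\Delta=\lceil2\sqrt A\,\rceil^2-4A .$$
This quantity ranges from order $A^{3/4}$ to order $A$. Above the threshold, the only arithmetic condition is the obvious one, $A\mid MN$. The constructions also extend theorem 11 of [13], as a statement about the database problem, from $P=N$ to almost every $P$ with $N^{2/3}\ll P\ll N^2$. They scatter the rows of each processor, so they concern D-perimeter and not ordinary perimeter.

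### 1.1 Overview

The problem and the threshold are defined in §2, and §3 bounds the threshold from below. In §4 we show how to assemble intervals of columns into complete rows. This is used in §5 to construct optimal assignments and prove the main result, theorem 9. Square grids with a varying number of processors are treated in §6, and §7 lists open questions.

## 2 Problem Statement

Let the grid have $M$ rows and $N$ columns, let $P\le MN$ be the number of processors, and put $A=MN/P$. An assignment of cells to processors is *balanced* if each load $A_p$ is $\lfloor A\rfloor$ or $\lceil A\rceil$. Let $\mathcal S_p$ be the number of slices in which processor $p$ appears.

> **Given:** $M$, $N$ and $P$.
>
> **Find** a balanced assignment that minimizes $\sum_p\mathcal S_p$.

For real $A\ge1$ define
$$\mathcal S^*(A)=\lceil 2\sqrt A\,\rceil,\qquad \Delta(A)=\mathcal S^*(A)^2-4A .$$
A processor that appears in $a$ rows and $b$ columns satisfies $ab\ge A_p$. Hence $\mathcal S_p\ge\mathcal S^*(A_p)$, which is the bound of [3, 13].

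**Definition 1** *A balanced assignment is* perfect *if $\mathcal S_p=\mathcal S^*(A_p)$ for every $p$. For an integer $A$, the* threshold *$N^*(A)$ is the least positive integer $n$ such that every grid with $M,N\ge n$ and $A\mid MN$ has a perfect assignment to $MN/A$ processors. If there is no such $n$, then $N^*(A)=\infty$.*

We call $\Delta=\Delta(A)$ the *discriminant*. With $S=\mathcal S^*(A)$, the roots of $x^2-Sx+A$ are
$$\alpha=\tfrac12\bigl(S-\sqrt\Delta\bigr),\qquad \beta=\tfrac12\bigl(S+\sqrt\Delta\bigr).$$
Since $(S-1)^2<4A$, we have
$$0\le\Delta<2S,\qquad \alpha,\beta=\sqrt A+O(A^{1/4}). \tag{1}$$
If $a+b=S$ and $ab\ge A$, then both $a$ and $b$ lie in $[\alpha,\beta]$.

## 3 Lower Bounds

The obstruction on small grids is that each row contains a whole number of processors.

**Lemma 2** *If every processor appears in at most $b$ rows and at most $b$ columns, then the interval $[N/b,\,Pb/M]$ contains an integer.*

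**Proof:** Each row contains at least $\lceil N/b\rceil$ processors. Counting incidences between rows and processors gives $M\lceil N/b\rceil\le Pb$. ∎

**Theorem 3** *Let $A$ be a positive integer. If $A=k^2$, a perfect assignment with load $A$ exists if and only if $k$ divides both $M$ and $N$. If $A$ is not a square, then*
$$N^*(A)\ \ge\ \frac{\alpha(\alpha-1)}{\sqrt\Delta}\ =\ \bigl(1-O(A^{-1/4})\bigr)\frac{A}{\sqrt\Delta}.$$

**Proof:** Apply lemma 2 to a perfect assignment, with $b=\beta$. Since $P\beta/M=N/\alpha$, there is an integer $j$ with $j\alpha\le N\le j\beta$. If $A=k^2$, then $\alpha=\beta=k$, so $k\mid N$, and by symmetry $k\mid M$. Conversely, such a grid is tiled by $k\times k$ squares.

Now let $\Delta>0$. We may assume $\alpha>1$. Let $j\ge0$ be the largest integer with $\alpha-j\sqrt\Delta>1$. The open interval $(j\beta,(j+1)\alpha)$ has length $\alpha-j\sqrt\Delta$, so it contains the integer $N=\lceil(j+1)\alpha\rceil-1$. No grid with this number of columns has a perfect assignment, however large $M$ is. Therefore $N^*(A)\ge(j+1)\alpha$. The maximality of $j$ gives $j+1\ge(\alpha-1)/\sqrt\Delta$, and (1) gives the asymptotic form. ∎

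## 4 Assembling Rows from Arcs

Our constructions choose the columns of every processor first and its rows afterwards. Identify the columns with the cycle $\mathbb Z_N$. An *arc* $[t,t+\ell)$ is a set of $\ell$ cyclically consecutive columns. Families of arcs may contain repetitions. A family has *depth* $M$ if every column lies in exactly $M$ of its arcs. A *tour* is a family of depth one.

A *box* of height $h$ and width $w$ consists of $h$ copies of an arc of length $w$. To *trim* an arc is to delete cells from one of its ends.

**Lemma 4** *Give each processor $p$ a box whose height and width sum to $S$, and trim its arcs to total length $A_p$. If the resulting family splits into $M$ tours, then there is an assignment with loads $A_p$ and with $\mathcal S_p\le S$ for every $p$.*

**Proof:** Use one tour for each row, and give each cell to the owner of the arc containing it. A processor with an $h\times w$ box appears in at most $h$ rows and at most $w$ columns. ∎

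Constant depth does not by itself guarantee a splitting, because a chain of abutting arcs may wind around the cycle several times before it closes. We give two sufficient conditions.

### 4.1 Arcs of Two Lengths

Consider a family on $\mathbb Z_n$ with $T_t$ copies of $[t,t+\kappa)$ and $W_t$ copies of $[t,t+\kappa+1)$, where real multiplicities are allowed. Choose a sequence $(f_t)_{t\in\mathbb Z}$ with $f_t-f_{t-1}=T_t+W_t$. The point $t+\kappa$ is covered $f_{t+\kappa}-f_t+W_t$ times. The family therefore has depth $q$ exactly when
$$W_t=q-(f_{t+\kappa}-f_t),\qquad T_t=(f_{t+\kappa}-f_{t-1})-q. \tag{2}$$
Conversely, if $f_{t+n}-f_t$ is constant, then (2) defines $n$-periodic multiplicities of depth $q$ whose total is that constant.

The next lemma is an instance of the round-up property for coloring proper circular-arc graphs, due to Niessen and Kind [9]; see also [4, 10]. We include a proof in the form that we need.

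**Lemma 5** *Let $1\le\kappa<n$. Suppose that a family of depth $M$ on $\mathbb Z_n$ consists of arcs of lengths $\kappa$ and $\kappa+1$, and that at least $\mu$ arcs of each length start at every point. If $n\mu\ge(\kappa+1)M$, then the family splits into tours.*

**Proof:** Let $E$ be the number of arcs. We first show that any family with these two lengths splits if its depth $M$ divides $E$. Lift the family periodically to $\mathbb Z$, and number the arcs $[s_j,s'_j)$ in order of starting point, shorter arcs first. Both $s_j$ and $s_j'$ are nondecreasing. As every point is covered $M$ times, $s'_j\le t$ holds exactly when $s_{j+M}\le t$. Thus $s_j'=s_{j+M}$. Since $s_{j+E}=s_j+n$, each residue class of indices modulo $M$ gives a tour.

Otherwise write $E=rM+q$ with $0<q<M$. Put $\lambda=q/M$ and $\gamma=M\lambda(1-\lambda)/n$, and define
$$T'_t=\lambda T_t+(\kappa+1)\gamma,\qquad W'_t=\lambda W_t-\kappa\gamma .$$
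The hypothesis gives $(\kappa+1)\gamma\le\mu\lambda(1-\lambda)$. Hence $0\le T'_t\le T_t$ and $0\le W'_t\le W_t$. These real multiplicities have depth $q$ and total $\lambda E+n\gamma=(r+1)q$.

Represent $T'$ and $W'$ in the form (2), and replace $f_t$ by $\lfloor f_t\rfloor$. Every multiplicity is rounded up or down, while the depth and the total are unchanged. We obtain a subfamily of depth $q$ with $(r+1)q$ arcs. Its complement has depth $M-q$ and $r(M-q)$ arcs. Both split by the first paragraph. ∎

### 4.2 Exceptional Arcs

Trimming creates arcs of other lengths. A limited number of these can be absorbed.

**Lemma 6** *Let $\kappa\ge1$ and $\nu\ge0$ be integers. Suppose that a family of depth $M$ on $\mathbb Z_n$ consists of*

- *ordinary arcs, of lengths $\kappa$ and $\kappa+1$, with at least $\mu$ of each length starting at every point;*
- *exceptional arcs, with lengths in $\{\kappa-1,\,2\kappa-1,\,2\kappa,\,2\kappa+1\}$, with at most $\nu$ starting at any point.*

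*If $n\ge10\kappa^2$ and $n(\mu-36\nu)\ge(\kappa+1)M$, then the family splits into tours.*

**Proof:** Call an arc of length $\Lambda=4\kappa+1$ a *slot*. Table 1 shows how to fill a slot that begins with a given exceptional arc, or with none.

| exceptional arc | ordinary arcs that follow |
|---|---|
| none | $\kappa,\ \kappa,\ \kappa,\ \kappa+1$ |
| $\kappa-1$ | $\kappa,\ \kappa+1,\ \kappa+1$ |
| $2\kappa-1$ | $\kappa+1,\ \kappa+1$ |
| $2\kappa$ | $\kappa,\ \kappa+1$ |
| $2\kappa+1$ | $\kappa,\ \kappa$ |

Table 1: Ways to fill a slot

Let $s=\lceil n/(2\Lambda)\rceil$. Then $n-s\Lambda\ge n/2-\Lambda\ge\kappa(\kappa-1)$, so $n-s\Lambda$ is a sum of terms equal to $\kappa$ or $\kappa+1$. There is therefore a tour that starts at $0$ with $s$ consecutive slots and is completed by ordinary arcs.

Take the translates of this tour by the integers in $[0,\Lambda)$ and by those in $[s\Lambda,s\Lambda+\Lambda)$. The slots of the first batch start once at each point of $[0,s\Lambda)$. Those of the second start once at each point of $[s\Lambda,2s\Lambda)$. Take $\nu$ copies of both batches. Since $n/2\le s\Lambda\le n$, between $\nu$ and $2\nu$ slots start at every point. Give each exceptional arc its own slot with the same starting point, and fill all slots according to table 1.

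We count the ordinary arcs in these tours that start at a given point. The table lists 13 ordinary arcs, each at a fixed offset in its slot, so the slots contribute at most $26\nu$. Outside the slots, each copy of a batch contributes at most $\lceil\Lambda/\kappa\rceil=5$. The total is at most $36\nu$, so the tours can be taken from the given family.

What remains has constant depth at most $M$ and contains only ordinary arcs, with at least $\mu-36\nu$ of each length at every point. Lemma 5 completes the splitting. ∎

## 5 Optimal Assignments

We must now place boxes so that, after trimming, every processor has the right load and every column is covered exactly $M$ times. There are two constructions, according to the size of $\Delta$.

Both use the integrality of network flows in the following form [11, chapter 19]. Suppose that a linear system has integer right-hand sides, and that each variable occurring in it has coefficient $+1$ in one equation, $-1$ in another, and $0$ elsewhere. Then any real solution can be turned into an integer solution by rounding each variable up or down. We call this *flow rounding*.

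### 5.1 Small Discriminant

When $\Delta$ is bounded, a box has only a bounded number of cells to spare, so the boxes must be spread very evenly. We achieve this by rounding a quadratic and taking differences, a device familiar from second-order sigma-delta quantization.

**Theorem 7** *For every $\Delta_0\ge2$ there is a $K$ with the following property. If $A$ is an integer with $0<\Delta(A)\le\Delta_0$, $A\mid MN$, and $M,N\ge KA$, then a perfect assignment with load $A$ exists.*

**Proof:** Implied constants depend only on $\Delta_0$, and $K$ is taken sufficiently large. Put
$$S=\mathcal S^*(A),\qquad \kappa=\lfloor (S-1)/2\rfloor\ge1,\qquad h=S-\kappa\ge\kappa+1.$$
We use *narrow* boxes of height $h$ and width $\kappa$, and *wide* boxes of height $h-1$ and width $\kappa+1$. The numbers of cells to be trimmed from them are
$$\sigma=h\kappa-A,\qquad \sigma'=(h-1)(\kappa+1)-A .$$
If $S$ is odd, then $\sigma=\sigma'=(\Delta-1)/4$. If $S$ is even, then $\sigma+1=\sigma'=\Delta/4$. So $0\le\sigma\le\sigma'\le\Delta_0/4$. Moreover $(h-1)\kappa\le(S-1)^2/4<A$, which gives
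$$\kappa^2<A,\qquad\sigma<\kappa,\qquad\sigma'<h-1. \tag{3}$$

Let $c=M/A=P/N\ge K$, and set
$$q=\lfloor(\kappa+\tfrac12)c\rfloor,\qquad \bar T=(\kappa+1)c-q,\qquad \bar W=q-\kappa c .$$
Both $\bar T$ and $\bar W$ are $c/2+O(1)$. They satisfy $\bar T+\bar W=c$ and $\kappa\bar T+(\kappa+1)\bar W=q$. We shall start $T_t=\bar T+O(1)$ narrow boxes and $W_t=\bar W+O(1)$ wide boxes at column $t$.

*Boxes when $\sigma'=0$.* Here $A=\kappa(\kappa+1)$ and no trimming is needed. The numbers $N\bar T$, $N\bar W$, $\kappa\bar T$ and $(\kappa+1)\bar W$ are integers. Define
$$T_t=\lfloor t\bar T\rfloor-\lfloor(t-1)\bar T\rfloor,\qquad W_t=\lfloor t\bar W\rfloor-\lfloor(t-1)\bar W\rfloor .$$
These sequences are $N$-periodic and give $P$ boxes. Every column lies in exactly $\kappa\bar T$ narrow boxes and $(\kappa+1)\bar W$ wide boxes. The depth is therefore $A(\bar T+\bar W)=M$.

*Boxes when $\sigma'\ge1$.* Let $\Gamma(t)=ct(t-N)/2$. Since $\Gamma(t+N)-\Gamma(t)=Pt$ is an integer, the bounded sequence $\eta_t=\lfloor\Gamma(t)\rfloor-\Gamma(t)$ is $N$-periodic. Define $T_t$ and $W_t$ by (2), with
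$$f_t=\lfloor\Gamma(t+1)\rfloor-\lfloor\Gamma(t)\rfloor .$$
As $f_{t+N}-f_t=P$, there are $P$ boxes, and each column lies in $q$ of them. Before trimming, column $t$ is covered $M+e_t$ times, where
$$e_t=qh-(W_{t-\kappa}+\dots+W_t)-M .$$
Let $\tau$ be the shift operator, $(\tau\eta)_t=\eta_{t+1}$. Substitution gives
$$
\begin{aligned}
T-\bar T&=\tau^{-1}(\tau-1)(\tau^{\kappa+1}-1)\eta,\\
W-\bar W&=-(\tau-1)(\tau^\kappa-1)\eta,\\
e-(\sigma\bar T+\sigma'\bar W)&=\tau^{-\kappa}(\tau^{\kappa+1}-1)(\tau^\kappa-1)\eta .
\end{aligned}\tag{4}
$$

*Trimming when $\sigma'\ge1$.* From the narrow boxes starting at $t$ we remove a total of $U_t$ cells in their first column and $\sigma T_t-U_t$ in their last. From the wide boxes we likewise remove $V_t$ and $\sigma'W_t-V_t$ cells. The result has depth $M$ precisely when
$$(1-\tau^{1-\kappa})U+(1-\tau^{-\kappa})V=e-\sigma'\tau^{-\kappa}W-\sigma\tau^{1-\kappa}T. \tag{5}$$

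Insert (4) in the right-hand side. The constants cancel. The remaining terms from $e$ and $W$ contain the factor $\tau^\kappa-1$, and the term from $T$ contains the factor $\sigma(\tau-1)$. The right-hand side therefore has the form
$$(1-\tau^{-\kappa})v+\sigma(\tau^{1-\kappa}-\tau^{-\kappa})u,$$
where $u$ and $v$ are $N$-periodic sequences of size $O(1)$. Hence
$$U=\tfrac12\sigma\bar T-\sigma u,\qquad V=\tfrac12\sigma'\bar W+v+\sigma u$$
is a real solution of (5). For large $K$ it satisfies $0\le U_t\le\sigma T_t$ and $0\le V_t\le\sigma'W_t$. Flow rounding gives an integer solution with the same bounds and with $U_t=\frac12\sigma\bar T+O(1)$.

Distribute these removals so that each narrow box loses $\sigma$ cells and each wide box loses $\sigma'$. By (3), we may take every removed cell from a different arc. Each processor now has $A$ cells, and the family has depth $M$.

*Rows.* In both cases $T_t,W_t\ge c/3$. A narrow box retains $h-\sigma\ge2$ untrimmed arcs, and a wide box retains $h-1-\sigma'$. Both numbers are at least
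$$\max(1,\kappa-\sigma')\ge\kappa/(\sigma'+1)\ge\kappa/\Delta_0 .$$
Thus at least $c\kappa/(3\Delta_0)$ arcs of each of the lengths $\kappa$ and $\kappa+1$ start at every column. The only other length that can occur is $\kappa-1$.

That length occurs only if $\sigma\ge1$, in which case $\kappa\ge2$. The number of such arcs starting at $t$ is then
$$\sigma T_t-U_t+U_{t-1}=\sigma\bar T+O(1).$$
Let $a\ge c/3$ be the minimum of these numbers. At each column set aside $a$ arcs of length $\kappa-1$ and $\lfloor c/3\rfloor$ arcs of length $\kappa$. This subfamily is invariant under rotation and has depth $O(c\kappa)$. Since $N>K\kappa^2$, lemma 5, with $\kappa-1$ in place of $\kappa$, splits it into tours. It uses at most half of the arcs of length $\kappa$ starting at any column.

Whether or not arcs were set aside, the remaining family has constant depth at most $M$. It has the form required in lemma 6, with $\mu=c\kappa/(6\Delta_0)$ and $\nu=O(1)$. For large $K$ we have $N\ge10\kappa^2$ and
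$$N(\mu-36\nu)\ge \frac{KAc\kappa}{12\Delta_0}\ge(\kappa+1)M .$$
Lemmas 6 and 4 give a perfect assignment. ∎

### 5.2 Large Discriminant

To gain the factor $\sqrt\Delta$, we group the columns into bands whose width is a small multiple of $\sqrt\Delta$. Boxes begin and end only at band boundaries. Their dimensions now vary irregularly, and the main step is an identity, (7) below, which allows the resulting errors in area to be repaired. This construction does not require $A$ to be an integer.

**Theorem 8** *There are absolute constants $\Delta_0$ and $C_0$ with the following property. Let $A=MN/P$. If $\Delta(A)\ge\Delta_0$ and $M,N\ge C_0A/\sqrt{\Delta(A)}$, then there is a balanced assignment with $\mathcal S_p\le\mathcal S^*(A)$ for every $p$.*

**Proof:** All implied constants are absolute. We fix a sufficiently small $\varepsilon>0$, and then take $\Delta_0$ and $C_0$ sufficiently large in terms of $\varepsilon$. Write $S=\mathcal S^*(A)$. By (1), $S$ is large, so $S^2\le5A$ and $N>S\ge\sqrt\Delta$. Define
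$$n=\Bigl\lceil\frac{N}{\varepsilon\sqrt\Delta}\Bigr\rceil,\qquad g=\frac Nn,\qquad m=\frac Pn=\frac{Mg}{A},\qquad \lambda=\frac gm=\frac NP=\frac AM,$$
$$\kappa=\Bigl\lfloor\frac S{2g}\Bigr\rfloor,\qquad q=\lfloor(\kappa+\tfrac12)m\rfloor .$$
There will be $n$ bands of width about $g$, with about $m$ boxes starting in each. We have $\frac12\varepsilon\sqrt\Delta\le g\le\varepsilon\sqrt\Delta$, so $m$ and $Ng/A$ are at least $\varepsilon C_0/2$. Also $n/\kappa^2\ge4Ng/S^2$. We may therefore assume that
$$g\ge1/\varepsilon,\qquad m\ge1/\varepsilon,\qquad \kappa\ge2,\qquad n\ge10\kappa^2,\qquad Ng\ge24A. \tag{6}$$

*Bands.* Index the processors by integers $i$ modulo $P$, and give processor $i$ the load $A_i=\lfloor iA\rfloor-\lfloor(i-1)A\rfloor$. Let
$$F_t=\lfloor tm\rfloor,\qquad B_t=\{F_{t-1}+1,\dots,F_t\},\qquad b_t=|B_t|\in\{\lfloor m\rfloor,\lceil m\rceil\}.$$
Let $y_t$ be the average of $\lambda i$ over $i\in B_t$. Then $y_t=(t-\frac12)g+O(\lambda)$ and $y_{t+n}=y_t+N$.

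For $t=1,\dots,n$ in turn, round $y_t$ to an integer $z_t$. Round down if $\sum_{1\le s<t}b_s(z_s-y_s)$ is positive, and up otherwise. All these partial sums, including the full sum, have absolute value at most $m+1$. Extend by $z_{t+n}=z_t+N$. *Band* $t$ is the arc $[z_t,z_{t+1})$. Its width is
$$g_t=g+O(1+\lambda)=g(1+O(\varepsilon)).$$

For $i\in B_t$ put $x_i=z_t$. Write $x_i=\lambda i+\theta+\xi_i$, where the constant $\theta$ is chosen so that the $P$-periodic sequence $\xi$ has mean zero. Then $P|\theta|\le m+1$ and $\xi_i=O(g)$. The partial sums of $\xi$ from $i=1$ to the end of any block $B_t$ are $O(m)$. Consequently the sum of $\xi$ over any interval of indices is $O(mg)$. We also record that
$$\xi_{F_t+1}=z_{t+1}-\lambda(F_t+1)-\theta=\tfrac12g+O(\varepsilon g).$$

*Boxes.* Give processor $i$ the box on $[x_i,x_{i+q})$, with width $w_i=x_{i+q}-x_i$ and height $h_i=S-w_i$. If $i\in B_t$, then $i+q$ lies in $B_{t+\kappa}$ or in $B_{t+\kappa+1}$. Accordingly the box spans $\kappa$ or $\kappa+1$ bands, and we call it *narrow* or *wide*. Each $B_t$ has $m/2+O(1)$ boxes of each kind.

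Put $\bar w=q\lambda$, $\bar h=S-\bar w$, $\bar\sigma=\bar w\bar h-A$ and $d_i=\xi_{i+q}-\xi_i$. Then $w_i=\bar w+d_i$ and $h_i=\bar h-d_i$. Each of $\bar w,\bar h,w_i,h_i$ is $S/2+O(g)$, and in particular $h_i\ge S/3$. Box $i$ must lose
$$\sigma_i=w_ih_i-A_i=\bar\sigma+(\bar h-\bar w)d_i-d_i^2-(A_i-A)$$
cells. Since $w(S-w)-A=\Delta/4-(w-S/2)^2$ for every $w$, both $\bar\sigma$ and $\sigma_i$ equal $\Delta/4+O(\varepsilon^2\Delta)$.

Define
$$H_i=\sum_{j=i-q+1}^{i}h_j-M,\qquad u_i=\sum_{j=i+1}^{i+q}\xi_j=O(mg).$$
Band $t$ lies in box $i$ exactly when $i\le F_t<i+q$. Each of its columns is therefore covered $M+e_t$ times, where $e_t=H_{F_t}$. Furthermore
$$H_i=\frac{\bar\sigma}{\lambda}-(u_i-u_{i-q})=\frac{m\Delta}{4g}\bigl(1+O(\varepsilon)\bigr),$$
so $e_t$ is a positive integer.

*An area identity.* Writing $\{\cdot\}$ for the fractional part, define the $P$-periodic sequences
$$\psi_i=H_i\xi_{i+1}-\{iA\},\qquad \varphi_i=(d_i+\bar w-\bar h)\xi_{i+q}-\lambda u_i .$$
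We claim that
$$H_i(x_{i+1}-x_i)-\sigma_i=(\psi_i-\psi_{i-1})+(\varphi_i-\varphi_{i-q}). \tag{7}$$
Indeed, $x_{i+1}-x_i=\lambda+\xi_{i+1}-\xi_i$ and $H_i-H_{i-1}=d_{i-q}-d_i$. It follows that
$$H_i(x_{i+1}-x_i)=\bar\sigma-\lambda(u_i-u_{i-q})+(H_i\xi_{i+1}-H_{i-1}\xi_i)+(d_i-d_{i-q})\xi_i .$$
Subtract the formula for $\sigma_i$. Then (7) follows from the definition of $d_i$ and the identities
$$(d_i-d_{i-q})\xi_i+d_i^2=d_i\xi_{i+q}-d_{i-q}\xi_i,\qquad A_i-A=\{(i-1)A\}-\{iA\}.$$
The estimates above also give
$$\varphi_i=O(g^2)=O(\varepsilon^2\Delta),\qquad \psi_{F_t}=\tfrac18m\Delta+O(\varepsilon m\Delta). \tag{8}$$

*Amounts to trim.* Box $i$ will lose $R_i$ cells in its last band and $L_i=\sigma_i-R_i$ cells in its first. Band $t$ is the first band of the boxes with $i\in B_t$, and the last band of those with $i+q\in B_{t+1}$. It must lose $e_tg_t$ cells in all, so we require
$$\sum_{i+q\in B_{t+1}}R_i-\sum_{i\in B_t}R_i=e_tg_t-\sum_{i\in B_t}\sigma_i . \tag{9}$$
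Put $\Phi_t=\sum_{i+q\in B_t}\varphi_i$. For $i\in B_t$, the difference $x_{i+1}-x_i$ vanishes unless $i=F_t$. Summing (7) over $B_t$ therefore shows that the right-hand side of (9) equals
$$\psi_{F_t}-\psi_{F_{t-1}}+\sum_{i\in B_t}\varphi_i-\Phi_t .$$
With the substitution $R_i=\Delta/8-\varphi_i+r_i$, equation (9) becomes
$$\sum_{i+q\in B_{t+1}}r_i-\sum_{i\in B_t}r_i=\chi_t-\chi_{t-1},\qquad \chi_t=\psi_{F_t}+\Phi_{t+1}-\tfrac18\Delta b_{t+1}. \tag{10}$$
The sequence $\chi$ is $n$-periodic, and $\chi_t=O(\varepsilon m\Delta)$ by (8).

To define $r_i$ for $i\in B_t$, share the amount $\chi_{t+\kappa-1}$ equally among the narrow boxes of $B_t$, and share $-\chi_{t+\kappa-1}$ equally among its wide boxes. The second sum in (10) is then zero. The first runs over the narrow boxes of $B_{t+1-\kappa}$ and the wide boxes of $B_{t-\kappa}$, so it equals $\chi_t-\chi_{t-1}$. Thus (10) holds with $r_i=O(\varepsilon\Delta)$.

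Flow rounding applied to (9) now gives an integer solution with
$$\Delta/10\le L_i,R_i\le\Delta/6 .$$
In particular, each of these numbers exceeds the width of every band.

*Trimming.* Fix a band $t$. It is the first band of $b_t$ boxes and the last band of $b_{t+1}$ boxes. Since $|b_t-b_{t+1}|\le1$, we can list the corresponding amounts $L_i$ and $R_j$ alternately. As in McNaughton's wrap-around rule [8], lay segments of these lengths end to end, and cut the resulting line into $e_t$ pieces of length $g_t$.

A piece meets at most two segments, and these are consecutive. It therefore consists of $a$ units of some $L_i$ and $g_t-a$ units of some $R_j$, where one part may be empty. For this piece, delete the first $a$ cells from an arc of box $i$ and the last $g_t-a$ cells from an arc of box $j$. The deleted cells cover the band exactly once. If both parts are nonempty, the two trimmed arcs abut at $z_t+a$, and we temporarily glue them into a single arc.

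Do this for every piece in every band. Each box takes part in $O(\Delta/g)=O(\varepsilon S)$ deletions, so a different arc can be used for each, and at least $S/4$ arcs of the box remain untouched. Processor $i$ now has $A_i$ cells, and the family has depth $M$.

*Rows.* After gluing, every arc is a union of bands. Contract the bands to obtain a family on $\mathbb Z_n$. An untouched arc has length $\kappa$ or $\kappa+1$. An arc that lost a whole band has length $\kappa-1$ or $\kappa$. A glued arc has length $2\kappa-1$, $2\kappa$ or $2\kappa+1$.

Regard the glued arcs and the arcs of length $\kappa-1$ as exceptional. An exceptional arc starting at $t$ begins with a trimmed arc of a box in $B_{t-1}\cup B_t$. In lemma 6 we may therefore take $\nu=O(\varepsilon mS)$ and $\mu=mS/12$. For small $\varepsilon$, (6) gives
$$n(\mu-36\nu)\ge\frac{PS}{24}=\frac{MNS}{24A}\ge\frac{MS}{g}\ge(\kappa+1)M .$$
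The family thus splits into tours. Restore the bands, separate the glued arcs, and apply lemma 4. ∎

### 5.3 The Threshold

**Theorem 9** *There is an absolute constant $C$ such that, for every positive integer $A$ that is not a square,*
$$\bigl(1-O(A^{-1/4})\bigr)\frac{A}{\sqrt{\Delta(A)}}\ \le\ N^*(A)\ \le\ C\,\frac{A}{\sqrt{\Delta(A)}} .$$

**Proof:** The lower bound is theorem 3. Take $\Delta_0$ and $C_0$ from theorem 8, and take the corresponding $K$ from theorem 7. If $A\mid MN$ and
$$M,N\ge\max\bigl(C_0,K\sqrt{\Delta_0}\bigr)\,A/\sqrt\Delta,$$
then one of those two theorems gives a perfect assignment. Since $A/\sqrt\Delta\ge1$, rounding this bound up to an integer at most doubles it. ∎

Table 2 shows how widely the threshold varies between neighboring loads.

| load $A$ | $\Delta(A)$ | $N^*(A)$ |
|---|---|---|
| $k^2-1$ | $4$ | $\Theta(A)$ |
| $k^2$ | $0$ | $\infty$ |
| $k^2+1$ | $4k-3$ | $\Theta(A^{3/4})$ |
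| $k(k+1)-1$ | $5$ | $\Theta(A)$ |

Table 2: Some thresholds, for $k\ge2$

In terms of graphs, the last line says that $K_{M,N}$ decomposes into copies of $K_{k,k+1}$ minus an edge whenever $k^2+k-1$ divides $MN$ and both $M$ and $N$ exceed a fixed multiple of $k^2$. The order $k^2$ cannot be lowered.

Toroidal tilings by minimum-perimeter tiles, as used in [13], cannot yield theorem 9. For example, let $A=12$ and $M=N\equiv6\pmod{12}$. The only minimum-perimeter tile is the $3\times4$ rectangle. Every copy of it on the torus contains an even number of cells with both coordinates even, whereas the torus has an odd number $N^2/4$ of such cells. So none of these tori can be tiled, although all the sufficiently large grids have perfect assignments.

## 6 Square Domains

We now fix an $N\times N$ grid and vary the number of processors. No divisibility is assumed, so the loads may differ by one.

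**Theorem 10** *Let $X=X(N)$ be an integer tending to infinity with $N$. Let $\rho_N$ be the proportion of $P\in\{1,\dots,X\}$ for which the $N\times N$ grid has a perfect assignment to $P$ processors.*

*(a) If $X/N^{2/3}\to0$, then $\rho_N\to0$.*

*(b) If $X/N^{2/3}\to\infty$ and $X/N^2\to0$, then $\rho_N\to1$.*

**Proof:** In both cases $A=N^2/P$ tends to infinity uniformly for $P\le X$.

(a) By (1), a perfect assignment satisfies the hypothesis of lemma 2 with $b=\sqrt A+O(A^{1/4})$. Both endpoints of the interval in that lemma are
$$\sqrt P\,\bigl(1+O(A^{-1/4})\bigr)=\sqrt P+O(P^{3/4}N^{-1/2}).$$
Hence $\sqrt P$ is within $\delta=O(X^{3/4}N^{-1/2})=o(1)$ of an integer $j\le\sqrt X+1$. Each $j$ accounts for at most $4j\delta+1$ values of $P$. The total is $O(\delta X+\sqrt X)=o(X)$.

(b) Fix $0<\delta<\frac12$. Discard the values $P\le\delta X$, and then those for which $2\sqrt A=2N/\sqrt P$ is within $\delta$ of an integer. On $[\delta X,X]$ the function $2N/\sqrt P$ is monotone, is at most $2N/\sqrt{\delta X}$, and has derivative at least $NX^{-3/2}$ in absolute value. The second step therefore discards at most
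$$\Bigl(\frac{2N}{\sqrt{\delta X}}+2\Bigr)\Bigl(\frac{2\delta X^{3/2}}{N}+1\Bigr)=\bigl(4\sqrt\delta+o(1)\bigr)X$$
values.

For each remaining $P$, with $S=\mathcal S^*(A)$, we have
$$\Delta=(S-2\sqrt A)(S+2\sqrt A)\ge4\delta\sqrt A\to\infty$$
and
$$\frac A{\sqrt\Delta}\le\frac{N^{3/2}(\delta X)^{-3/4}}{2\sqrt\delta}=o(N).$$
For large $N$, theorem 8 therefore gives a balanced assignment with every $\mathcal S_p\le S$. Also $2\sqrt{\lfloor A\rfloor}>2\sqrt A-\delta\ge S-1$, so $\mathcal S^*(A_p)\ge S$ for both loads. The assignment is thus perfect. Letting $\delta\to0$ completes the proof. ∎

## 7 Conclusions and Future Work

For equal non-square loads, the Yackel–Meyer bound is the exact optimum of the two-dimensional database problem once both sides of the grid exceed a constant multiple of $A/\sqrt\Delta$, and no smaller order of size suffices. On square grids with balanced loads, the bound changes from almost never attained to almost always attained at about $N^{2/3}$ processors. The constructions use only explicit rounding and network flows, so they can be carried out in time polynomial in the number of cells.

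We have not tried to optimize $C$, and the best constant in theorem 9 remains open. Two other cases are not covered when the loads are unequal: small discriminant, and two loads with different values of $\mathcal S^*$. It would also be of interest to find the corresponding threshold for grids of dimension three or more.
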